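\documentclass[11pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Snooze}{\textsc{SnoozeIt}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\dbar}{\overline{d}}
\newcommand{\buf}{\mathrm{buf}}

\begin{document}

\title{\bfseries A Short Proof of the Instance-dependent Regret Bound\\ for Slowly-varying Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-armed bandits in which each mean reward moves by at most $\delta$ per time-step.
Krishnamurthy and Gopalan bounded the dynamic regret of their algorithm \Snooze{} in terms of the detectable gap profile of the instance.
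We give a short, self-contained proof of that theorem for the same algorithm, blocks and profile.
A single confidence inequality shows that a block of $\ell$ steps with largest gap $D$ costs $O(\min\{\ell D, (\log T)/D\})$, as it would in a stationary problem.
The theorem then follows from the definition of the detectable gap, and the minimax upper bound follows by taking a geometric mean.
The argument also avoids a per-episode estimate in the original proof, which we show can fail when the optimal arm changes.
\end{abstract}

\section{INTRODUCTION}

Models of non-stationary bandits differ in how they restrict change.
One may limit the number of abrupt switches \citep{garivier2011}, the total variation of the means \citep{besbes2014}, or the amount by which a mean moves in one step.
For the last of these, the slowly-varying model, \citet{kg2021} proposed \Snooze, which alternates between two arms until one looks better and then suspends the other for a while.
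Their main theorem bounds its regret by a sum over blocks of time of terms $(\log T)/\lambda$, where $\lambda$ is the smallest \emph{detectable gap} in the block.

Their proof follows the random episodes of the algorithm.
It bounds the regret of an episode by the duration of its exploration, relates that duration to the detectable gap through the algorithm's test, and charges episodes to blocks.
We instead fix a block and count the exploration steps in it. This has three consequences.

\begin{enumerate}
\item The instance-dependent bound (Theorem~\ref{thm:main}) has a proof of little more than a page, whose only outside ingredient is Hoeffding's inequality. The detectable gap plays no part in the analysis of the algorithm.

\item The proof yields a stronger bound in terms of the ordinary gaps. The minimax upper bound (Theorem~\ref{thm:minimax}) follows from it with no further analysis.

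\item Exploration phases during which the optimal arm changes need no special treatment. The original per-episode estimate does not cover such phases (Appendix~\ref{app:example}).
\end{enumerate}

\subsection{Related Work}

The algorithm, the detectable gap and the block length are due to \citet{kg2021}.
So are two facts that we keep and prove again: a snoozed arm is never the better one, and a block meets at most two episodes.
We know of no other proof of their theorem.
All our references are to their two-armed arXiv text of October 2021.
\citet{akhtar2026} list a 2025 version as covering $K$ arms; we have not seen that version.

Our count of exploration steps is the classical one for Successive Elimination \citep{evendar2006}.
The idea of cutting a smooth problem into cells, each of which behaves like a static bandit, comes from bandits with covariates \citep{rigollet2010, perchet2013}.
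\citet{slivkins2014} obtained the rate $T\delta^{1/3}$, up to logarithms, by treating time as the covariate.
Bounding the bias of a windowed average by the drift is also standard; see, e.g., \citet{combes2014}.
Our contribution is to observe that these ideas apply directly to \Snooze, although it never forms cells, and that the resulting bound implies the one in terms of detectable gaps.

More recently, \citet{suk2024} showed that the minimax rate is attainable, up to logarithms, without knowing the smoothness, and proved gap-dependent bounds for environments with a safe arm.
Those results concern other algorithms and another measure of difficulty.

\section{SETTING AND PRELIMINARIES}

There are two arms and a horizon $T \geq 2$. We write $[T] = \{1,\dots,T\}$ and $L = \log T$ (the natural logarithm). An \emph{interval} is a set of consecutive time-steps.
Pulling arm $a$ at time $t$ gives an independent Bernoulli reward\footnote{The proofs apply unchanged to sub-Gaussian rewards with variance proxy $1/4$.} with mean $\mu_{a,t} \in [0,1]$. The means are fixed in advance.
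For a drift limit $\delta > 0$, known to the learner, we write $\mu \in S_\delta$ if
\[
|\mu_{a,t+1} - \mu_{a,t}| \leq \delta \qquad \text{for } a \in \{1,2\},\ t \in [T-1].
\]

\begin{definition}[Regret]
Let $a_t$ be the arm pulled at time $t$. The \emph{cost} of step $t$ is $\max_a \mu_{a,t} - \mu_{a_t,t}$, and the cost of a set of steps is the sum of their costs. The regret $R$ is the expected cost of $[T]$.
\end{definition}

\paragraph{Gaps and Detectable Gap Profile.}
Put $d_t = \mu_{1,t} - \mu_{2,t}$, so that the gap at time $t$ is $|d_t|$.
Call $\lambda \in (0,1]$ \emph{detectable at time $t$} if
\[
w := \left\lceil \frac{144 L}{\lambda^2} \right\rceil \leq t
\qquad \text{and} \qquad
\frac{1}{w} \left| \sum_{s=t-w+1}^{t} d_s \right| \geq \lambda .
\]
The \emph{detectable gap} $\lambda_t$ is the supremum of these values. If there are none, $\lambda_t = 12\sqrt{L/t}$.

\paragraph{Blocks.}
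Let $\tau = \min\{T,\ 2^{2/3} \delta^{-2/3} L^{1/3}\}$ and $m = \lceil T/\tau \rceil$. For $j \in [m]$, set
\[
b_j = \{ t \in [T] : (j-1)\tau < t \leq j\tau \}, \qquad
\lambda_{\min}(j) = \min_{t \in b_j} \lambda_t, \qquad
D_j = \max_{t \in b_j} |d_t| .
\]
We do not assume that $\tau$ or $T/\tau$ is an integer. Empty blocks, possible only if $\tau < 1$, are ignored.
Any two steps of a block are less than $\tau$ apart.
With the notation
\[
\rho(n) = 4\sqrt{L/n},
\]
the choice of $\tau$ gives
\begin{equation}
2\delta\tau \leq \rho(\tau) \leq \rho(n) \qquad \text{for } 0 < n \leq \tau. \label{eq:tau}
\end{equation}

\section{ALGORITHM DESCRIPTION}

\Snooze{} runs in episodes. Episode $i$ starts after time $t_i$, where $t_1 = 0$. It consists of an \emph{active phase}, in which the arms alternate, and a possibly empty \emph{passive phase}.

\begin{definition}[Window]
A \emph{window} is an interval $W$ of even length $n \geq 2$ inside one active phase. Its empirical gap $\dhat(W)$ is the average of the $n/2$ rewards of arm $1$ in $W$ minus the average of the $n/2$ rewards of arm $2$ in $W$.
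\end{definition}

Episode $i$ proceeds as follows. Play stops at time $T$, whatever the current phase.
\begin{enumerate}
\item \emph{Active phase.} Pull the arms alternately, beginning with the one pulled less recently. After each pull, test whether some window $W$ ending at the current step, of length $n \geq 144L$, satisfies
\begin{equation}
|\dhat(W)| > 2\rho(n) - \delta . \label{eq:test}
\end{equation}
The phase ends as soon as the test passes. Let $\tau_i$ be its duration. The \emph{winner} is arm $1$ if $\dhat(W) > 2\rho(n) - \delta$, and arm $2$ if $-\dhat(W) > 2\rho(n) - \delta$. If several choices qualify, any one may be taken.

\item \emph{Passive phase.} Set $\buf_i = \rho(\tau_i)/(2\delta)$. If $\buf_i > \tau_i$, snooze the other arm and pull the winner up to and including time $t_i + \lceil \buf_i \rceil$. Otherwise end the episode at once.
\end{enumerate}

\begin{remark}
This is Algorithm 1 of \citet{kg2021} in different notation.
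Their test uses $w = \lceil 72L/\widehat{\lambda}^2 \rceil$ samples per arm for some $\widehat{\lambda} \in (0,1]$, that is, any integer $w \geq 72L$ that fits in the active phase.
It asks for an empirical difference above $4\sqrt{2L/w} - \delta$, which is \eqref{eq:test} with $n = 2w$.
Their buffer $\frac{2}{\delta}\sqrt{L/\tau_i}$ equals $\buf_i$.
As in their description and analysis, the snoozed arm returns when the buffer has elapsed; the corresponding inequality in their pseudocode is printed in reverse.
\end{remark}

\section{THEORETICAL GUARANTEES}

\begin{theorem}[Instance-dependent regret bound]
\label{thm:main}
For every $\delta > 0$ and $\mu \in S_\delta$, the regret of \Snooze{} with parameter $\delta$ satisfies
\begin{equation}
R \;\leq\; 2 + \sum_{j=1}^{m} \min\left\{ |b_j| D_j,\ \frac{520 \log T}{D_j} \right\}
\;\leq\; 2 + 520 \sum_{j=1}^{m} \frac{\log T}{\lambda_{\min}(j)} , \label{eq:main}
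\end{equation}
where the minimum is read as $0$ if $D_j = 0$.
\end{theorem}

The first bound in \eqref{eq:main} also gives the worst-case guarantee.

\begin{theorem}[Minimax upper bound]
\label{thm:minimax}
Under the same hypotheses,
\[
R \leq 2 + 33 \max\left\{ \sqrt{T \log T},\ T \delta^{1/3} \log^{1/3} T \right\}.
\]
\end{theorem}

\paragraph{Discussion}
The outer inequality in \eqref{eq:main} is Theorem 1 of \citet{kg2021}, whose statement has unspecified universal constants. In their notation, we obtain $c_3 = 2^{2/3}$, $c_6 = 520$, $c_7 = 0$ and $c_8 = 2$.
Their appendix works with $c_6 = 144$, and Appendix~\ref{app:constant} shows how to recover that value.
The middle expression in \eqref{eq:main} can be much smaller than the last one: for identical arms they are $2$ and $\Omega(\sqrt{T \log T})$ respectively.

For $\delta \geq T^{-3/2} \log^{1/2} T$, Theorem~\ref{thm:minimax} is their bound $O(T \delta^{1/3} \log^{1/3} T)$.
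That bound needs some lower limit on $\delta$, because $S_\delta$ contains all stationary instances, whose minimax regret is $\Omega(\sqrt{T})$ \citep{auer2002}.
Their minimax lower bound is an independent result, which we do not revisit.

\section{PROOF SKETCHES}

Complete proofs are in Appendices~\ref{app:main} and~\ref{app:minimax}.

\paragraph{Proof sketch for Theorem~\ref{thm:main}}
A window of length $n$ estimates $d_t$ at \emph{every} time $t$, with error at most $\rho(n)$ plus $2\delta$ times the average distance from $t$ to the window.
We use this inequality twice.
If the test passes, it fixes the sign of $d_t$ throughout the passive phase.
If the test fails on a window inside block $j$, it gives $D_j \leq 4\rho(n)$, so an active phase spends $O(L/D_j^2)$ steps in that block.
A block meets at most two episodes, and the first bound follows.
For the second, the definition of $\lambda_t$ at the last step of the block gives $\lambda_{\min}(j) \leq \max\{D_j, 12\sqrt{L/|b_j|}\}$.

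The main saving comes from restricting an active phase to a block \emph{before} using the failure of the test. This is allowed because the test examines short windows as well as long ones.
We then need no regret bound for an episode, no lemma that a large detectable gap triggers the test, no comparison of averages over odd and even steps, and no charging of episodes to blocks.

\paragraph{Proof sketch for Theorem~\ref{thm:minimax}}
Each minimum in \eqref{eq:main} is at most the geometric mean of its two entries, which does not depend on $D_j$.

\section{CONCLUSION}

On each block, \Snooze{} obeys the usual regret bound for a stationary problem whose gap is the largest gap in the block.
Both upper bounds of Krishnamurthy and Gopalan are deterministic consequences of this fact.
The proof uses a drift limit that holds uniformly in time, and it would be interesting to find a similarly direct argument under a total variation budget.

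\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the inequality of \citet{hoeffding1963}: a sum of $n$ independent random variables, each with range of length at most $c$, deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(nc^2))$.

\begin{lemma}[Confidence inequality]
\label{lem:confidence}
There is an event $\Good$ of probability at least $1 - 2/T$ on which, for every window $W$, of length $n$, and every $t \in [T]$,
\begin{equation}
|\dhat(W) - d_t| \;\leq\; \rho(n) + \frac{2\delta}{n} \sum_{s \in W} |t - s| . \label{eq:confidence}
\end{equation}
\end{lemma}
\begin{proof}
Draw the rewards $X_{a,s}$ of both arms at all times in advance.
Fix an interval $W$ of even length $n$ and one of the two alternating sequences of arms $(a_s)_{s \in W}$. There are at most $T^2$ such choices. Put
\[
\dhat = \frac{2}{n} \sum_{s \in W} \pm X_{a_s,s}, \qquad
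\dbar = \frac{2}{n} \sum_{s \in W} \pm \mu_{a_s,s},
\]
with sign $+$ for arm $1$ and $-$ for arm $2$.
By Hoeffding's inequality, $|\dhat - \dbar| > \rho(n)$ has probability at most $2\exp(-n\rho(n)^2/2) = 2T^{-8}$.
Let $\Good$ be the event that this occurs for none of the choices. It has probability at least $1 - 2T^{-6}$.
Replacing each $\mu_{a_s,s}$ by $\mu_{a_s,t}$ changes it by at most $\delta|t-s|$ and turns $\dbar$ into $d_t$. This gives \eqref{eq:confidence} on $\Good$.
\end{proof}

We first apply \eqref{eq:confidence} to a window on which the test passes.

\begin{lemma}[Passive steps]
\label{lem:passive}
On $\Good$, every passive step has cost $0$.
\end{lemma}
\begin{proof}
Let $t$ be a passive step of episode $i$, so that $t < t_i + \buf_i + 1$.
By symmetry, suppose that arm $1$ won, on a window $W$ of length $n \leq \tau_i$.
The steps of $W$ precede $t$ and their average is at least $t_i + 3/2$. Their average distance to $t$ is therefore less than $\buf_i - 1/2$. By \eqref{eq:confidence},
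\[
d_t > \bigl(2\rho(n) - \delta\bigr) - \rho(n) - 2\delta\left(\buf_i - \tfrac12\right) = \rho(n) - \rho(\tau_i) \geq 0. \qedhere
\]
\end{proof}

Next we apply it to a window on which the test fails.

\begin{lemma}[Active steps]
\label{lem:active}
On $\Good$, a block $b_j$ with $D_j > 0$ contains at most $520L/D_j^2$ active steps.
\end{lemma}
\begin{proof}
Every episode but the last has length at least $\max\{\tau_i, \buf_i\} \geq \tau$, since $\tau_i \leq \tau$ implies $\buf_i \geq \tau$ by \eqref{eq:tau}.
Hence $b_j$ meets at most two episodes.

Consider a nonempty intersection of $b_j$ with an active phase. Delete its last one or two steps to leave a possibly empty interval $W$ of even length $n < \tau$. We claim that $n \leq 256L/D_j^2$.
This is clear if $n < 144L$, because $D_j \leq 1$.
Otherwise $W$ was tested at its last step, and the active phase continued, so $|\dhat(W)| \leq 2\rho(n)$.
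Apply \eqref{eq:confidence} at a step $t \in b_j$ with $|d_t| = D_j$, and then \eqref{eq:tau}:
\[
D_j \leq 2\rho(n) + \rho(n) + 2\delta\tau \leq 4\rho(n) = 16\sqrt{L/n}.
\]
This proves the claim. The block thus has at most $2(256L/D_j^2 + 2) \leq 520L/D_j^2$ active steps, as $L > 1/2$ and $D_j \leq 1$.
\end{proof}

The last lemma involves neither the algorithm nor the drift limit.

\begin{lemma}[Detectable gap]
\label{lem:lambda}
If an interval $J \subseteq [T]$ ends at $t$, then $\lambda_t \leq \max\bigl\{ \max_{s \in J} |d_s|,\ 12\sqrt{L/|J|} \bigr\}$.
\end{lemma}
\begin{proof}
The default value $12\sqrt{L/t}$ obeys the bound because $|J| \leq t$.
If $\lambda > 12\sqrt{L/|J|}$ is detectable at $t$, then $\lceil 144L/\lambda^2 \rceil \leq |J|$. The average that witnesses $\lambda$ is then taken inside $J$, so $\lambda \leq \max_{s \in J} |d_s|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
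Let $M_j = \min\{|b_j| D_j,\ 520L/D_j\}$.
Each step of $b_j$ costs at most $D_j$, so by Lemmas~\ref{lem:passive} and~\ref{lem:active} the block costs at most $M_j$ on $\Good$.
The complement of $\Good$ contributes at most $T \cdot 2/T = 2$ to the regret. This proves the first inequality in \eqref{eq:main}.

A minimum of two non-negative numbers is at most either one, and at most their geometric mean. Thus
\begin{equation}
M_j D_j \leq 520L \qquad \text{and} \qquad M_j \leq \sqrt{520\,|b_j|\,L}. \label{eq:two}
\end{equation}
Lemma~\ref{lem:lambda} with $J = b_j$ now gives
\[
M_j\, \lambda_{\min}(j) \leq \max\left\{ M_j D_j,\ 12 M_j \sqrt{L/|b_j|} \right\} \leq \max\left\{520,\ 12\sqrt{520}\right\} L = 520L,
\]
which proves the second inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

\begin{proof}
By \eqref{eq:main}, \eqref{eq:two}, the Cauchy--Schwarz inequality and $m \leq 2T/\tau$,
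\[
R - 2 \leq \sum_{j=1}^{m} \sqrt{520\,|b_j|\,L} \leq \sqrt{520\, m T L} \leq 33\, T \sqrt{L/\tau}
= 33 \max\left\{ \sqrt{TL},\ T (\delta L/2)^{1/3} \right\}. \qedhere
\]
\end{proof}

\section{Comparison with the Original Analysis}

Nothing in this appendix is needed for the proofs above.

\subsection{Regret in an Episode}
\label{app:example}

\citet{kg2021} derive both of their upper bounds from the estimate that, on their good event, episode $i$ costs at most $1 + 6\sqrt{(\tau_i - 1)L}$.
Its derivation identifies the cost of an active phase with a sum of \emph{signed} gaps, which presupposes that one arm is optimal throughout the phase.
Without that assumption the estimate can fail by a polynomial factor.

Let $T$ be large, $A = T^{-1/4}$ and $\delta = A^2$. The instance
\[
\mu_{1,t} = \tfrac12 + A \sin(At), \qquad \mu_{2,t} = \tfrac12
\]
belongs to $S_\delta$.
A sum of $\sin(As)$ over a progression of step $2$ has absolute value at most $1/\sin A \leq 2/A$. Hence $|\dbar| \leq 4/n$ for every window of length $n$.
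Since $\delta \leq n^{-1/2}$, on $\Good$ we have $|\dhat(W)| \leq \rho(n) + 4/n \leq 2\rho(n) - \delta$.
The test therefore never passes, and the whole run is one active phase of duration $T$.
Both arms are pulled in steps $2k-1$ and $2k$, so these two steps cost at least $|d_{2k}| - 2\delta$.
The episode thus costs at least
\[
A \sum_{1 \leq k \leq T/2} \sin^2(2Ak) - T\delta = \tfrac14 T^{3/4} - O(\sqrt{T}),
\]
whereas the estimate would give $O(\sqrt{T \log T})$.

\subsection{The Leading Constant}
\label{app:constant}

At the price of a case distinction, the same method gives
\[
R \leq 2 + \sum_{j=1}^{m} \left( \frac{144 \log T}{\lambda_{\min}(j)} + 4 \right).
\]
Write $\sigma = \sqrt{L/n}$, and strengthen $\Good$ by requiring $|\dhat - \dbar| \leq 3\sigma$ for every choice. This fails with probability at most $2T^{2 - 9/2} \leq 2/T$.
Let $W$ be a nonempty interval from the proof of Lemma~\ref{lem:active}, with length $n$ and cost $C$. By \eqref{eq:tau}, $\delta n \leq 2\sigma$. We apply Lemma~\ref{lem:lambda} with $J = W$.
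\begin{enumerate}
\item If neither arm is optimal throughout $W$, every gap in $W$ is at most $2\delta n \leq 4\sigma$. So $C \leq 4n\sigma$ and $\lambda_{\min}(j) \leq 12\sigma$.
\item If one arm is optimal throughout and $n < 144L$, then $12\sigma > 1$. So $C \leq n/2 \leq 6n\sigma$ and $\lambda_{\min}(j) \leq 12\sigma$.
\item If one arm is optimal throughout and $n \geq 144L$, the failed test gives $|\dbar| \leq 11\sigma - \delta$. Pairing consecutive steps gives $C \leq \frac{n}{2}(|\dbar| + \delta) \leq \frac{11}{2} n\sigma$. Every gap in $W$ is at most $|\dbar| + \delta n \leq 13\sigma$, so $\lambda_{\min}(j) \leq 13\sigma$.
\end{enumerate}
In each case $C\,\lambda_{\min}(j) \leq 72 n\sigma^2 = 72L$.
The active steps of a block consist of at most two such intervals and at most four deleted steps, and the bound follows.

\end{document}
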